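# The Optimal Use of Non-Normality for Communication over Large Linear Networks

Claude

*Autonomous unpublished manuscript*

**One sentence summary:** For a given amount of non-normality, a feedforward network with explicit skip connections maximizes, to leading order in network size, the Shannon capacity of a stable linear network with readout noise.

## Abstract

Non-normal networks can amplify signals above the noise at their readout. We determine how much information a given amount of non-normality can carry, and which architecture carries it. We consider stable linear networks of $n$ nodes, driven by packets of unit mean energy at a fixed period, with readout noise of variance at least one and Henrici departure from normality $O(\sqrt n)$. Every such network can be rearranged into a translation-invariant feedforward network, with no increase in non-normality and a loss of at most $O(n^{3/4})$ in Shannon capacity. This gives explicit formulas for the largest capacity and for weights attaining it, up to the same error, uniformly in the noise level. The proof rests on a Monge–Ampère inequality satisfied by the resolvent of any matrix. For packet-by-packet decoding, we find the exact noise exponent up to which networks with a prescribed decay rate can sustain a rate proportional to $n$; all chains fail at a smaller exponent. When instead $n$ is fixed, the decay rate is free and the noise diverges, optimal networks converge to a uniform chain, as Baggio, Rutten, Hennequin and Zampieri's numerical results suggested.

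## Introduction

A network that transmits signals has limited resources for its connections. To design such a network, or to judge whether a natural one is well designed, one needs to know the best performance that these resources allow.

Baggio, Rutten, Hennequin and Zampieri [1] introduced a model in which packets excite a stable linear network and are read out in noise. They showed that sufficiently non-normal networks can overcome any level of readout noise. They also optimized networks of ten nodes numerically, with a Frobenius-norm penalty on the weights. As the noise grew, the optimized networks came to resemble a single feedforward chain driven near its first node. The optimization problem itself remained unsolved.

Related work showed that non-normality can increase Shannon capacity [2], and linked a measure of information gain to the numerical abscissa and to distances in the graph [3]. For memory tasks, chains are efficient constructions, and some attain lower bounds on cost up to a constant factor [4, 5]. In matrix analysis, the resolvent at a single point can be bounded in terms of the departure from normality [6, 7], and triangular Toeplitz matrices are extremal for some such problems under operator-norm constraints [8, 9]. Capacity, however, involves all singular values of the resolvent at all frequencies. Pointwise bounds miss the competition between frequencies for the same connections.

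Here, we solve the design problem for Shannon capacity, to leading order in network size, under a bound on Henrici's departure from normality. The optimum ranges over all stable networks, including recurrent and disordered ones. It is attained by a feedforward network whose skip connections shorten as the noise grows. We then return to the packet rate of [1], and identify one regime in which chains are asymptotically optimal and another in which they lose an exponential factor.

## Results

### Modelling framework

#### Communication through networks

We use the channel of [1]:

$$\dot x(t)=Ax(t)+\sum_k u_k\,\delta(t-kT). \tag{1}$$

The matrix $A\in\mathbb R^{n\times n}$, $n\ge2$, is stable, and the packets $u_k$ have mean energy at most one. The receiver observes $x(t)$ in white Gaussian noise of variance $\sigma^2$. All nodes are inputs and outputs, so our upper bounds also hold for any smaller choice of terminals. Information is measured in nats.

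#### Information transmission metrics

Put $F=e^{AT}$ and $\mathcal O=\int_0^Te^{A^\top t}e^{At}\,dt$. The *packet rate* of [1] describes independent Gaussian packets, each decoded from its own time window:

$$\mathcal R_T(A)=\max_{\Sigma\succeq0,\ \operatorname{tr}\Sigma\le1}\frac1{2T}\ln\det\!\big(I+\Sigma(\sigma^2\mathcal O^{-1}+X)^{-1}\big),\qquad X=\sum_{k\ge1}F^k\Sigma (F^\top)^k. \tag{2}$$

We write $\mathcal R_{\max}=\sup_T\mathcal R_T$.

The *Shannon capacity* per unit time, $\mathcal S_T(A)$, allows arbitrary coding and decoding across packets (Materials and Methods). For independent packets, the information in the whole output is at least the sum of the per-window informations. Hence $\mathcal R_T\le\mathcal S_T$.

#### The non-normality budget

Let $A=Q(D+N)Q^\dagger$ be a Schur decomposition, with $Q$ unitary, $D$ diagonal and $N$ strictly lower triangular. The matrix $N$ holds the feedforward connections between Schur modes. Henrici's departure from normality [6] is

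$$\nu(A)=\|N\|_F=\Big(\|A\|_F^2-\sum_j|\lambda_j|^2\Big)^{1/2},$$

where $\lambda_j$ are the eigenvalues of $A$. For a budget $w>0$ and a minimum decay rate $\gamma\ge0$, we consider

$$\mathcal A_n(w,\gamma)=\{A\in\mathbb R^{n\times n}\text{ stable}:\ \nu(A)^2\le nw^2,\ \operatorname{Re}\lambda_j\le-\gamma\text{ for all }j\}.$$

We call $A$ a *chain* if it has a bidiagonal Schur form. This includes hidden chains, unequal weights and unions of shorter chains.

### Rearranging a network

Let $\beta_1\ge\dots\ge\beta_n$ be the eigenvalues of $(N+N^\dagger)/2$, for any choice of Schur decomposition. Let $b(\theta)=\beta_j$ for $(j-1)\pi/n<\theta\le j\pi/n$. The *profile* of the network is the sequence

$$a_k=\frac2\pi\int_0^\pi b(\theta)\cos k\theta\,d\theta,\qquad k\ge1. \tag{3}$$

Since $\sum\beta_j=0$ and $\sum\beta_j^2=\nu(A)^2/2$, Parseval's identity gives $\sum a_k^2=\nu(A)^2/n$.

Let $J$ be the shift matrix, with $Je_j=e_{j+1}$ and $Je_n=0$. For any real square-summable sequence $a$ and $0<\rho\le1$, define

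$$A_a=-\gamma I+\sum_{k=1}^{n-1}a_kJ^k,\qquad \Phi_a(\rho)=\frac1\pi\max_{0\le\theta\le\pi}\Big[\sum_{k\ge1}a_k\rho^k\frac{\sin k\theta}{k}-\gamma\theta\Big]. \tag{4}$$

In the network $A_a$, each node drives the node $k$ steps ahead with weight $a_k$.

Our main result (Theorem 1) is the following comparison. Let $\gamma>0$ and $\sigma\ge1$, and let $A\in\mathcal A_n(w,\gamma)$ have profile $a$. Then

$$\mathcal S_T(A)-cn^{3/4}\ \le\ n\,\Phi_a(\rho)\ \le\ \mathcal S_T(A_a)+cn^{3/4},\qquad \rho=\sigma^{-1/n}, \tag{5}$$

where $c$ depends only on $w$ and $T$. Moreover, $\nu(A_a)\le\nu(A)$. The rearranged network does not depend on $\sigma$, so it matches or outperforms $A$, to leading order, at all these noise levels simultaneously.

### The optimal architecture

For a fixed angle, the expression in (4) is affine in the weights, so it can be optimized explicitly. For $\gamma\ge0$ and $\sigma\ge1$, the supremum of $\mathcal S_T$ over $\mathcal A_n(w,\gamma)$ is $n\Phi^\star(\rho)+O(n^{3/4})$, where (Theorem 2)

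$$\Phi^\star(\rho)=\frac1\pi\max_{0\le\theta\le\pi}\Big[w\Big(\sum_{k\ge1}\rho^{2k}\frac{\sin^2k\theta}{k^2}\Big)^{1/2}-\gamma\theta\Big]. \tag{6}$$

When $\Phi^\star(\rho)>0$, a maximizing angle $\theta^\star$ gives weights that attain this value:

$$a_k^\star\propto\rho^k\,\frac{\sin k\theta^\star}{k},\qquad \sum_k(a_k^\star)^2=w^2. \tag{7}$$

These weights oscillate between excitation and inhibition. Their envelope decays as $1/k$ and is cut off at the distance $n/\ln\sigma$.

At any fixed noise level $\sigma\ge1$, the optimal capacity per node converges to

$$\Phi^\star(1)=\frac12\Big(\sqrt{\gamma^2+w^2/2}-\gamma\Big). \tag{8}$$

When stability is the only spectral constraint ($\gamma=0$), the optimal angle is $\pi/2$, and

$$\Phi^\star(\rho)=\frac{w\rho}{\pi}\Big(1+\frac{\rho^4}{9}+\frac{\rho^8}{25}+\cdots\Big)^{1/2},\qquad a^\star\propto\Big(1,0,-\frac{\rho^2}3,0,\frac{\rho^4}5,\dots\Big). \tag{9}$$

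The optimal coupling matrix is then a multiple of $\arctan(\rho J)$.

### The limitations of chains

For $\gamma=0$, the best chain has capacity $nw\rho/\pi+O(n^{3/4})$ (Theorem 3). Comparison with (9) shows that large chains are suboptimal for every fixed $\rho>0$. At fixed noise, skip connections gain a factor $\pi/\sqrt8\approx1.11$.

The gap can be far larger when $\gamma>0$, and it then appears in the packet rate too. Write $\sigma^2=e^{\xi n}$ with $\xi\ge0$, and set

$$\xi_{\rm all}=\ln\Big(1+\frac{w^2}{\gamma^2}\Big),\qquad \xi_{\rm chain}=\max_{0<p\le1}p\ln\frac{w^2}{p\gamma^2}. \tag{10}$$

For $\xi<\xi_{\rm all}$, an explicit network has $\mathcal R_{\max}$ at least proportional to $n$. For $\xi>\xi_{\rm all}$, every admissible network has an exponentially small packet rate. For chains this collapse already holds above $\xi_{\rm chain}$, which is strictly smaller than $\xi_{\rm all}$ (Theorem 4).

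### Chains in the high-noise limit

The weights in (9) reduce to a chain as $\rho\to0$. The corresponding statement holds for the packet rate at every fixed size (Theorem 5). With $\gamma=0$ and $\sigma\to\infty$, every asymptotically optimal network approaches the uniform chain of maximal length, up to an orthogonal change of basis. All input power concentrates on its first node. This proves, for a norm constraint, the behaviour observed numerically in [1] with a norm penalty. The optimal rate decays as $\sigma^{-2/(2n-1)}$, compared with $\sigma^{-2}$ for any fixed network.

## Discussion

Equation (6) gives Henrici's departure from normality an operational meaning. Together with the decay rate and the noise, it fixes the largest possible capacity per node. A given network may fall far short of this value, and the rearrangement (3) shows how to put its non-normality to use.

The results have three limitations. First, as in [1], noise enters only at the readout and activity is unconstrained. The optimal networks rely on very large amplification, so saturation or internal noise would change the problem. Second, (6) identifies the leading term only when $\Phi^\star(\rho)\gg n^{-1/4}$. Third, the exact large-$n$ constant concerns Shannon capacity. For the packet rate we obtain an upper bound, the exact noise threshold and the high-noise optimizer, but the large-$n$ constant remains open.

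## Materials and Methods

**Notation.** We write $G(z)=(zI-A)^{-1}$, with singular values $s_j(z)$. Also, $y_+=\max(y,0)$ and $\ln_+y=(\ln y)_+$.

**Shannon capacity.** The waveform in window $k$ has a sufficient statistic equal to $\mathcal O^{1/2}x_k$ plus Gaussian noise of covariance $\sigma^2I$, where $x_k=Fx_{k-1}+u_k$. The capacity formula for vector Gaussian channels with memory [10] gives

$$\mathcal S_T(A)=\sup\frac1{4\pi T}\int_{-\pi}^{\pi}\ln\det\big(I+\sigma^{-2}\Sigma(\phi)K(\phi)\big)\,d\phi. \tag{11}$$

Here $K=(M^{-1})^\dagger\mathcal OM^{-1}$ and $M=I-e^{-i\phi}F$. The supremum is over spectral densities $\Sigma(\phi)\succeq0$ with $\frac1{2\pi}\int\operatorname{tr}\Sigma\le1$.

**Standard results.** For every real square $A$ and $\epsilon>0$, the Riccati equation $A^\top P+PA-P^2+\epsilon^2I=0$ has a solution $P\succ0$ with $A-P$ stable [11]. For stable $A$, the Kreiss matrix theorem [12, §18] states that

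$$\sup_{t\ge0}\|e^{At}\|\le en\sup_{\operatorname{Re}z>0}\operatorname{Re}z\,\|G(z)\|.$$

For $X,Y\succeq0$, both $\det(I+XY)$ and $\det(I+X+Y)$ are at most $\det(I+X)\det(I+Y)$.

**Origin of the methods.** Lemma 1 adapts the shift-and-recombine argument behind Baernstein's star function [13]. Its conclusion is analogous to an inequality of Passare and Rullgård for Ronkin functions [14]. Triangular Toeplitz matrices are built from prescribed Hermitian spectra, for a different purpose, in [15]. The corner perturbation in Proposition 3 is standard in the study of Toeplitz pseudospectra [16]. The link between information rates and unstable eigenvalues is familiar from feedback communication [17].

## Supplementary Materials

### Note 1. A Monge–Ampère inequality for the resolvent

For real $x$ and $\ell$, define

$$E(x,\ell)=\frac1{2\pi}\int_{\mathbb R}\sum_j\big(\ln s_j(x+i\omega)-\ell\big)_+d\omega,\qquad h(x)=\sum_j(\operatorname{Re}\lambda_j-x)_+,$$

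and $H(x,\ell)=E(x,\ell)+h(x)$. The function $E$ measures the gain above the level $e^\ell$ when an extra decay rate $x$ is imposed.

For $0\le m\le n$, let $\psi_m(z)=\ln\|\wedge^{n-m}(zI-A)\|$. This is the logarithm of the product of the $n-m$ largest singular values of $zI-A$. It is subharmonic on $\mathbb C$, being the logarithm of the norm of a polynomial. In particular $\psi_0=\ln|\det(zI-A)|$, and

$$\sum_j(\ln s_j(z)-\ell)_+=\max_m\,[\psi_m(z)-m\ell]-\psi_0(z). \tag{12}$$

The maximum is continuous in $(z,\ell)$, and the integral of $\psi_0$ over a bounded vertical segment is continuous in $x$. The expression (12) vanishes for $|z|\ge\|A\|+e^{-\ell}$. Hence $E$ is continuous. By Dini's theorem, $E\to0$ at infinity in every half-plane $\ell\ge\ell_*$.

**Lemma 1 (Monge–Ampère inequality).** *Let $A$ be any square matrix. Suppose that $E(x_0,\ell_0)>0$, that $\Gamma$ is $C^2$ near $(x_0,\ell_0)$, and that $H-\Gamma$ has a local maximum there. Then, at that point,*

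$$\Gamma_{xx}\Gamma_{\ell\ell}-\Gamma_{x\ell}^2\ge\pi^{-2}.$$

*Proof.* For a measurable, compactly supported $m:\mathbb R\to\{0,\dots,n\}$, put

$$L_m(x,\ell)=h(x)+\frac1{2\pi}\int_{\mathbb R}\big[(\psi_{m(\omega)}-\psi_0)(x+i\omega)-\ell\,m(\omega)\big]d\omega.$$

By (12), $L_m\le H$. Now let $m(\omega)$ count the $s_j(x_0+i\omega)$ that exceed $e^{\ell_0}$. Then $L_m=H$ at $(x_0,\ell_0)$. Since $E(x_0,\ell_0)>0$, we have $m\ge1$ on some open interval.

Fix $\kappa\in\mathbb R$ and $\alpha>0$. Write $\ell(x)=\ell_0+\kappa(x-x_0)$ and $m_y=m(\cdot-y)$, and set $\Psi(x+iy)=L_{m_y}(x,\ell(x))$. For a sufficiently large $\Omega$, and up to an affine function of $x=\operatorname{Re}z$,

$$\Psi(z)=\frac1{2\pi}\int_{-\Omega}^{\Omega}\psi_{m(\omega)}(z+i\omega)\,d\omega+\Big[h(x)-\frac1{2\pi}\int_{-\Omega}^{\Omega}\psi_0(z+i\omega)\,d\omega\Big].$$

The first term is subharmonic. In the strip $|\operatorname{Im}z|<1$, the two continuous terms in brackets have the same distributional Laplacian, namely the sum of the length measures on the lines $x=\operatorname{Re}\lambda_j$. Their difference is harmonic, so $\Psi$ is subharmonic in the strip.

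Let $m^\vee=\max(m_y,m_{-y})$ and $m^\wedge=\min(m_y,m_{-y})$. Then

$$L_{m^\vee}+L_{m^\wedge}=L_{m_y}+L_{m_{-y}}.$$

For small $y\ne0$, every arithmetic progression of step $2|y|$ meets the interval where $m\ge1$. As $m$ has compact support, its variation along the progression is at least two. Integrating over the offset gives

$$\int(m^\vee-m^\wedge)=\int|m_y-m_{-y}|\ge4|y|.$$

Apply $H\ge L_{m^\vee}$ at the level $\ell(x)-\alpha|y|$, and $H\ge L_{m^\wedge}$ at the level $\ell(x)+\alpha|y|$. Adding the two inequalities,

$$H(x,\ell(x)-\alpha y)+H(x,\ell(x)+\alpha y)\ge\Psi(x+iy)+\Psi(x-iy)+\frac{2\alpha y^2}\pi.$$

Averaging over a small circle $x+iy=x_0+re^{i\phi}$ yields

$$\frac1{2\pi}\int_0^{2\pi}H(x_0+r\cos\phi,\ \ell_0+\kappa r\cos\phi+\alpha r\sin\phi)\,d\phi\ge H(x_0,\ell_0)+\frac{\alpha r^2}{2\pi}.$$

By the local maximum assumption, the same inequality holds for $\Gamma$. Taylor expansion gives

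$$\Gamma_{xx}+2\kappa\Gamma_{x\ell}+(\kappa^2+\alpha^2)\Gamma_{\ell\ell}\ge2\alpha/\pi.$$

Letting $\alpha\to\infty$ shows that $\Gamma_{\ell\ell}>0$. The choice $\kappa=-\Gamma_{x\ell}/\Gamma_{\ell\ell}$ and $\alpha=1/(\pi\Gamma_{\ell\ell})$ completes the proof. ∎

### Note 2. An upper bound for arbitrary networks

Throughout this Note, $A\in\mathcal A_n(w,\gamma)$ has profile $a$, and $\gamma\ge0$. Define

$$\mathcal I(x,\epsilon)=\frac1{4\pi}\int_{\mathbb R}\sum_j\ln\big(1+\epsilon^2s_j(x+i\omega)^2\big)\,d\omega.$$

Clearly $E(x,-\ln\epsilon)\le\mathcal I(x,\epsilon)$. We first bound $H$ at one level $\ell$. Lemma 1 then carries the bound to all higher levels.

**Lemma 2 (Boundary estimate).** *For all $x\in\mathbb R$ and $\epsilon>0$,*

$$h(x)+\mathcal I(x,\epsilon)\le\frac n\pi\max_{0\le\theta\le\pi}\Big[\int_0^\theta b+\epsilon\sqrt{\theta(\pi-\theta)}-(x+\gamma)\theta\Big].$$

*Proof.* Let $P$ be the stabilizing Riccati solution for $B=A-xI$. Then

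$$(i\omega I-B+P)^\dagger(i\omega I-B+P)=(i\omega I-B)^\dagger(i\omega I-B)+\epsilon^2I.$$

Take determinants and use the elementary integral

$$\lim_{\Omega\to\infty}\frac1{2\pi}\int_{-\Omega}^\Omega\ln\Big|\frac{i\omega-\lambda}{\omega}\Big|\,d\omega=\frac{|\operatorname{Re}\lambda|}2.$$

Since $B-P$ is stable, this gives $h(x)+\mathcal I(x,\epsilon)=\frac12\operatorname{tr}P$.

Let $v_j$ be an orthonormal eigenbasis of $P$. Evaluating the Riccati equation on $v_j$ shows that the corresponding eigenvalue is $2\varphi(v_j^\top Bv_j)$, where

$$\varphi(y)=\tfrac12\big(y+\sqrt{y^2+\epsilon^2}\big)=\max_{0\le p\le1}\big[py+\epsilon\sqrt{p(1-p)}\big].$$

The symmetric part of $B$ is at most $\frac12Q(N+N^\dagger)Q^\dagger-(x+\gamma)I$. As $\varphi$ is increasing and convex, Jensen's inequality gives

$$\tfrac12\operatorname{tr}P\le\sum_j\varphi(\beta_j-x-\gamma).$$

Choose a maximizing $p_j$ in each term, and define $\theta$ by $\sum p_j=n\theta/\pi$. The ordering of the $\beta_j$ gives $\sum p_j\beta_j\le\frac n\pi\int_0^\theta b$. Concavity gives $\sum\sqrt{p_j(1-p_j)}\le\frac n\pi\sqrt{\theta(\pi-\theta)}$. ∎

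**Proposition 1 (Resolvent comparison).** *For $0<\delta\le\epsilon$,*

$$\frac1{2\pi}\int_{\mathbb R}\sum_j\ln_+\big(\delta s_j(i\omega)\big)\,d\omega\le n\,\Phi_a\big((\delta/\epsilon)^{1/n}\big)+\frac{n\epsilon}2.$$

*Proof.* Put $\ell_*=-\ln\epsilon$. For $\ell\ge\ell_*$, define the continuous functions

$$V(\theta,\ell)=\sum_{k\ge1}a_ke^{-k(\ell-\ell_*)/n}\frac{\sin k\theta}k+\epsilon\sqrt{\theta(\pi-\theta)},$$

$$\Gamma(x,\ell)=\frac n\pi\max_{0\le\theta\le\pi}\big[V(\theta,\ell)-(x+\gamma)\theta\big].$$

It suffices to prove $H\le\Gamma$ and evaluate at $(0,-\ln\delta)$.

Let $\ell>\ell_*$, and extend $b$ to an even periodic function. The second $\theta$-derivative of the series is the Poisson integral of the odd measure $db$, which is nonpositive on $(0,\pi)$. The Poisson kernel satisfies $P_r(\theta-t)\ge P_r(\theta+t)$ for $\theta,t\in(0,\pi)$, so the series is concave in $\theta$. It is also annihilated by $\partial_\theta^2+n^2\partial_\ell^2$. Including the square-root term, we obtain

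$$V_{\theta\theta}<0,\qquad V_{\theta\theta}+n^2V_{\ell\ell}<0.$$

Moreover, $V_\theta$ tends to $+\infty$ at $0$ and to $-\infty$ at $\pi$. The maximizing angle is therefore unique and interior, and $\Gamma$ is smooth. Implicit differentiation of $V_\theta=x+\gamma$ gives

$$\frac\pi n(\Gamma_{xx},\Gamma_{x\ell},\Gamma_{\ell\ell})=\Big(-\frac1{V_{\theta\theta}},\ \frac{V_{\theta\ell}}{V_{\theta\theta}},\ V_{\ell\ell}-\frac{V_{\theta\ell}^2}{V_{\theta\theta}}\Big).$$

Consequently,

$$\Gamma_{xx}\Gamma_{\ell\ell}-\Gamma_{x\ell}^2=-\frac{n^2V_{\ell\ell}}{\pi^2V_{\theta\theta}}<\frac1{\pi^2}. \tag{13}$$

At $\ell=\ell_*$ the series equals $\int_0^\theta b$, so $H\le\Gamma$ there by Lemma 2. Taking $\theta=0$ and $\theta=\pi$ shows that $\Gamma\ge n(-\gamma-x)_+\ge h(x)$ everywhere. Thus $H-\Gamma\le E$, and $E$ vanishes at infinity.

If $H-\Gamma$ were positive somewhere, it would attain a positive maximum at a point with $\ell>\ell_*$ and $E>0$. Lemma 1 would then contradict (13). ∎

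**Proposition 2 (Capacity upper bound).** *For $\sigma\ge1$ and $\rho=\sigma^{-1/n}$,*

$$\mathcal S_T(A)\le n\Phi_a(\rho)+(2w+3+T^{-2})\,n^{3/4}.$$

*Proof.* With $\omega_j=(\phi+2\pi j)/T$, we have $\int_0^Te^{-i\omega_jt}e^{At}M^{-1}dt=G(i\omega_j)$. Parseval's identity gives

$$TK(\phi)=\sum_{j\in\mathbb Z}G(i\omega_j)^\dagger G(i\omega_j).$$

For any $\eta>0$, the determinant inequalities in Materials and Methods imply

$$\ln\det(I+\sigma^{-2}\Sigma K)\le\sum_j\ln\det\big(I+\eta^2G(i\omega_j)^\dagger G(i\omega_j)\big)+\frac{\operatorname{tr}\Sigma}{T\eta^2\sigma^2}.$$

Choose $\eta=n^{-3/8}/\sigma$ and integrate:

$$\mathcal S_T(A)\le\mathcal I(0,\eta)+\frac{n^{3/4}}{2T^2}. \tag{14}$$

Set $\delta=n^{-1/4}/\sigma$. Treating $\delta s\le1$ and $\delta s>1$ separately, we find

$$\tfrac12\ln(1+\eta^2s^2)\le\ln_+(\delta s)+\frac{\eta^2}{2\delta^2}\min(1,\delta^2s^2).$$

Since $\min(1,y)\le2\ln(1+y)$, it follows that

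$$\mathcal I(0,\eta)\le E(0,-\ln\delta)+2n^{-1/4}\mathcal I(0,\delta).$$

Lemma 2 gives $\mathcal I(0,\delta)\le\sum|\beta_j|+n\delta/2\le n(w+1)$. Proposition 1 with $\epsilon=n^{-1/4}$ bounds the remaining term. ∎

### Note 3. Feedforward networks attain the bound

If $\sum a_k^2\le w^2$ and $t>0$, the Cauchy–Schwarz inequality gives

$$|\Phi_a(\rho)-\Phi_a(\rho e^{-t})|\le\frac w\pi\Big(\sum_k\min(t,1/k)^2\Big)^{1/2}\le w\sqrt t. \tag{15}$$

**Proposition 3 (Capacity lower bound).** *Let $a$ be any real sequence with $\sum a_k^2\le w^2$. For $\gamma>0$, $\sigma\ge1$ and $\rho=\sigma^{-1/n}$,*

$$\mathcal S_T(A_a)\ge n\Phi_a(\rho)-cn^{3/4},$$

*where $c$ depends only on $w$ and $T$.*

*Proof.* Put $f(\zeta)=\sum_{k<n}a_k\zeta^k$ and $L=w\sqrt n$, so that $\sum_{k<n}|a_k|\le L$. Let $t=(3wT+1)/\sqrt n$ and $r=\rho e^{-t}$.

Close the shift into a weak ring, $J_r=J+r^ne_1e_n^\top$. Its eigenvalues are $re^{2\pi ij/n}$, its norm is at most one, and $J_r^k-J^k=r^n(J^\top)^{n-k}$ for $1\le k<n$. The eigenvalues of $A'=-\gamma I+f(J_r)$ have real parts $g(2\pi j/n)-\gamma$, where $g(\theta)=\operatorname{Re}f(re^{i\theta})$. We claim that

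$$\mathcal S_T(A_a)\ge\sum_{j=1}^n\big(g(2\pi j/n)-\gamma\big)_+-\tfrac12w^2n^3e^{-2\sqrt n}. \tag{16}$$

If $\gamma>L$, the sum vanishes and the claim is trivial. Otherwise $\mathcal O\succeq Te^{-4LT}I$. Take $\Sigma=I/n$ in (11), and set $\eta^2=Te^{-4LT}/(n\sigma^2)$. Stability and Jensen's formula give $\int\ln|\det M|\,d\phi=0$, so

$$\mathcal S_T(A_a)\ge\frac1{4\pi T}\int_{-\pi}^\pi\ln\det(MM^\dagger+\eta^2I)\,d\phi.$$

Let $M'=I-e^{-i\phi}e^{A'T}$ and $\Delta=M'-M$. Duhamel's formula gives $\|\Delta\|\le TLr^ne^{LT}$. By the Cauchy–Binet formula and the Cauchy–Schwarz inequality,

$$|\det M'|^2\le\det(MM^\dagger+\eta^2I)\,\det(I+\Delta^\dagger\Delta/\eta^2).$$

Jensen's formula identifies $\frac1{2\pi T}\int\ln|\det M'|\,d\phi$ with the sum in (16). The last determinant costs at most

$$\frac{n\|\Delta\|^2}{2T\eta^2}\le\tfrac12n^2L^2e^{6LT-2nt}=\tfrac12w^2n^3e^{-2\sqrt n}.$$

This proves (16).

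By Parseval's identity, the total variation of $g$ is at most $2\pi w\max_kkr^k\le2\pi w\sqrt n$. The sum in (16) is therefore at least

$$\frac n\pi\int_0^\pi(g-\gamma)_+-2\pi w\sqrt n\ \ge\ \frac n\pi\max_\theta\int_0^\theta(g-\gamma)-2\pi w\sqrt n.$$

Restoring the terms $k\ge n$ of the series costs at most $nw(\sum_{k\ge n}k^{-2})^{1/2}=O(\sqrt n)$. Hence $\mathcal S_T(A_a)\ge n\Phi_a(r)-O(\sqrt n)$, and (15) finishes the proof. ∎

**Theorem 1 (Rearrangement of networks).** *For $w,T>0$ there is a constant $c$ with the following property. For all $n\ge2$, $\gamma>0$ and $A\in\mathcal A_n(w,\gamma)$ with profile $a$, we have $\nu(A_a)\le\nu(A)$, and (5) holds for every $\sigma\ge1$.*

*Proof.* We have $\nu(A_a)^2=\sum_{k<n}(n-k)a_k^2\le\nu(A)^2$. Propositions 2 and 3 give (5). ∎

### Note 4. Optimal weights and capacity

**Theorem 2 (Optimal capacity).** *For $w,T>0$ there is a constant $c$ such that, for all $n\ge2$, $\gamma\ge0$ and $\sigma\ge1$, with $\rho=\sigma^{-1/n}$,*

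$$\Big|\sup_{A\in\mathcal A_n(w,\gamma)}\mathcal S_T(A)-n\Phi^\star(\rho)\Big|\le cn^{3/4}.$$

*We have $\Phi^\star(\rho)>0$ exactly when $\rho>\gamma/\sqrt{\gamma^2+w^2}$. In that case the weights (7) attain the supremum within $cn^{3/4}$, with decay rate $1/n$ used when $\gamma=0$. The special cases (8) and (9) hold.*

*Proof.* For each $\theta$, the Cauchy–Schwarz inequality bounds the series in (4) by the first term in (6), with equality for weights of the form (7). Thus $\Phi^\star(\rho)$ is the maximum of $\Phi_a(\rho)$ over $\sum a_k^2\le w^2$. Apply Propositions 2 and 3. Replacing $\gamma=0$ by $1/n$ changes $n\Phi_a$ by at most one.

Write $U(\theta)=\sum\rho^{2k}\sin^2(k\theta)/k^2$. The ratio $U(\theta)/\theta^2$ is at most $\rho^2/(1-\rho^2)$, interpreted as $+\infty$ when $\rho=1$, and tends to this value as $\theta\to0$. This gives the positivity criterion.

For $\rho=1$, we have $U(\theta)=\theta(\pi-\theta)/2$. Maximizing gives (8), and (15) gives convergence to (8) at fixed $\sigma$.

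For $\rho<1$, the derivative $U'(\theta)=-\arg(1-\rho^2e^{2i\theta})$ has the sign of $\sin2\theta$. Hence $U$ is maximal at $\pi/2$ for every $\rho\le1$, which gives (9). ∎

### Note 5. Chains and noise thresholds

**Theorem 3 (Capacity of the best chain).** *For $\sigma\ge1$, the supremum of $\mathcal S_T$ over chains in $\mathcal A_n(w,0)$ is $nw\sigma^{-1/n}/\pi+O(n^{3/4})$. The implied constant depends only on $w$ and $T$.*

*Proof.* The lower bound is Proposition 3 with $a=(w,0,\dots)$ and decay rate $1/n$.

For the upper bound, work in the bidiagonal basis. Let $v_j$ be the subdiagonal weights, with $v_n=0$. Put $d_j=|i\omega-\lambda_j|^2$ and $\eta=n^{-3/8}\rho^n$, as in (14).

Expand $\det(I+\eta^2G^\dagger G)$ in squared minors of $i\omega I-A$. A nonzero minor of a bidiagonal matrix is a single product. In that product, every run of columns using subdiagonal entries must end at an omitted column. The determinant is therefore a sum over families of disjoint intervals $[k,j]\subset\{1,\dots,n\}$, each interval contributing the factor

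$$\frac{\eta^2|v_k\cdots v_{j-1}|^2}{d_k\cdots d_j}\le y_k\cdots y_{j-1}z_j,\qquad y_j=\frac{\rho^2|v_j|^2}{d_j},\quad z_j=\frac{n^{-3/4}}{d_j}.$$

With these larger factors, the sum equals $Z_n$, where

$$Z_0=Y_1=1,\qquad Z_j=Z_{j-1}+z_jY_j,\qquad Y_{j+1}=Z_j+y_jY_j.$$

Let $p=n^{-1/4}$. At step $j$, the quantity $\max(Z_j,pY_{j+1})$ grows by a factor of at most $(1+z_j/p)\max(1,p+y_j)$. Since $\max(1,p+y)\le\max(1,y/(1-p))$,

$$\ln Z_n\le\sum_j\Big[\ln\Big(1+\frac{z_j}p\Big)+\ln_+\frac{y_j}{1-p}\Big].$$

Use $d_j\ge(\omega-\operatorname{Im}\lambda_j)^2$ and the integrals $\int\ln(1+s^2/\omega^2)\,d\omega=2\pi s$ and $\int\ln_+(s^2/\omega^2)\,d\omega=4s$. We obtain

$$\mathcal I(0,\eta)\le\frac{n^{3/4}}2+\frac{\rho}{\pi\sqrt{1-p}}\sum_j|v_j|.$$

As $\sum|v_j|\le nw$, the result follows from (14). ∎

**Theorem 4 (Noise threshold for the packet rate).** *Fix $w,\gamma>0$ and $\xi\ge0$, and let $\sigma^2=e^{\xi n}$.*

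1. *Every $A\in\mathcal A_n(w,\gamma)$ satisfies $\mathcal R_{\max}(A)\le4n^4e^{n(\xi_{\rm all}-\xi)}$. For chains, $\xi_{\rm all}$ can be replaced by $\xi_{\rm chain}<\xi_{\rm all}$.*
2. *If $\xi<\xi_{\rm all}$, there is $c>0$ such that $\mathcal R_{\max}(A_a)\ge cn$ for all large $n$, where $a_k=w\sqrt{1-r^2}\,r^{k-1}$ and $r=\gamma/\sqrt{\gamma^2+w^2}$.*

*Proof of 1.* We use a resolvent estimate of a classical type (cf. [7]). Let $x=\operatorname{Re}z>0$, and let $v$ be a column of $G(z)$ in the Schur basis. Its first nonzero entry has modulus at most $1/(x+\gamma)$. Each later entry satisfies $|v_j|\le\|N_{j,\cdot}\|\,\|(v_1,\dots,v_{j-1})\|/\gamma$. By the arithmetic–geometric mean inequality,

$$(x+\gamma)^2\|v\|^2\le\prod_j\big(1+\|N_{j,\cdot}\|^2/\gamma^2\big)\le e^{n\xi_{\rm all}}.$$

For a chain, an entry of $(x+\gamma)G(z)$ at distance $k\ge1$ below the diagonal has squared modulus at most $(nw^2/(k\gamma^2))^k\le e^{n\xi_{\rm chain}}$.

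Let $\xi_*$ be the relevant exponent. The Kreiss theorem gives

$$\sup_t\|e^{At}\|\le en^2e^{n\xi_*/2}. \tag{17}$$

Dropping $X$ in (2) gives $\mathcal R_T\le\|\mathcal O\|/(2T\sigma^2)$, and the stated bounds follow.

With $y=w^2/\gamma^2$, the exponent $\xi_{\rm chain}$ equals $y/e$ for $y\le e$ and $\ln y$ otherwise. Both are smaller than $\ln(1+y)$.

*Proof of 2.* These weights satisfy $\sum a_k^2=w^2$. Summing a geometric series shows that the entries of $G(z)$ at distance $k\ge1$ below the diagonal are

$$\frac{a_1}{(z+\gamma)^2}\,q(z)^{k-1},\qquad q(z)=r+\frac{a_1}{z+\gamma}.$$

Here $q(0)^2=e^{\xi_{\rm all}}$. Choose $\xi<\xi'<\xi''<\xi_{\rm all}$ and $\omega_0>0$ with $|q(i\omega)|^2\ge e^{\xi''}$ on $[0,\omega_0]$. Below, constants do not depend on $n$ or $m$.

For a unit vector $v$ supported on the first $m<n$ nodes,

$$e_n^\top G(z)v=\frac{a_1}{(z+\gamma)^2}\,q^{n-m-1}p_v(q),\qquad p_v(q)=\sum_{j\le m}v_jq^{m-j}.$$

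Interpolate $p_v$ at the points $q(i\omega+ij\omega_0/m)$, where $0\le j<m$ and $0\le\omega\le\omega_0/m$. Their mutual distances are at least $c|j-j'|/m$. The Lagrange polynomials thus have coefficient norms at most

$$\frac{(Cm)^{m-1}}{j!\,(m-1-j)!}\le C_1^m.$$

Integrating over $\omega$ gives $\int_0^{\omega_0}|p_v(q(i\omega))|^2d\omega\ge C_2^{-m}$. By Plancherel's theorem, the infinite-horizon Gramian satisfies

$$v^\top\mathcal O_\infty v\ge C_3^{-m}e^{\xi''n}\ge e^{\xi'n},$$

provided that $m=\lfloor c_1n\rfloor$ with $c_1>0$ small enough.

Applying (17) to $A_a+\frac\gamma2I$ gives $\|e^{A_at}\|\le C_4^ne^{-\gamma t/2}$. Take $\Sigma=\frac1m\sum_{j\le m}e_je_j^\top$ and $T=C_5n$, with $C_5$ large. Then $\|\mathcal O_\infty-\mathcal O\|\le1$ and $\|\mathcal O\|\|X\|\le1$, so $X\preceq\sigma^2\mathcal O^{-1}$. Equation (2) now gives

$$\mathcal R_T(A_a)\ge\frac m{2T}\ln\Big(1+\frac{e^{\xi'n}-1}{2me^{\xi n}}\Big)\ge cn.\qquad∎$$

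### Note 6. The high-noise limit at fixed size

The *rate of a triple* $(A,T,\Sigma)$ means the expression in (2) before maximization.

**Theorem 5 (Convergence to the uniform chain).** *Fix $n\ge2$ and $w>0$, and put $\bar w=w\sqrt{n/(n-1)}$. There is $\kappa_n\in(0,\infty)$ such that, as $\sigma\to\infty$,*

$$\mathcal R^\star(\sigma):=\sup_{A\in\mathcal A_n(w,0)}\mathcal R_{\max}(A)\sim\kappa_n\big(\bar w^{\,n-1}/\sigma\big)^{2/(2n-1)}.$$

*If admissible triples $(A_\sigma,T_\sigma,\Sigma_\sigma)$ have rate $(1-o(1))\mathcal R^\star(\sigma)$, then there are orthogonal matrices $Q_\sigma$ with*

$$Q_\sigma^\top A_\sigma Q_\sigma\to\bar wJ,\qquad Q_\sigma^\top\Sigma_\sigma Q_\sigma\to e_1e_1^\top.$$

*The same holds under the stronger constraint $\|A\|_F^2\le nw^2$.*

*Proof.* Put $\delta=\sigma^{-2/(2n-1)}$. The rate depends on $T$ and on $(F,O,\Sigma)$, where $O=\mathcal O/\sigma^2$. It is invariant under

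$$(F,O,\Sigma)\mapsto(S^{-1}FS,\ S^\top OS,\ S^{-1}\Sigma S^{-\top}). \tag{18}$$

*Step 1: a scalar model.* Let $\chi$ be a real monic polynomial of degree $n$. Let $C_\chi$ be its companion matrix, with $C_\chi e_j=e_{j+1}$ for $j<n$. The Gramian

$$\widehat O=\int_0^\tau e^{C_\chi^\top t}e_ne_n^\top e^{C_\chi t}dt$$

is positive definite. For stable $\chi$, let $R(\chi,\tau,g)$ be the rate of $(e^{C_\chi\tau},g^2\widehat O,e_1e_1^\top)$ with window $\tau$. This is the packet rate of the scalar filter $g/\chi(s)$ in unit noise. By (18), it does not depend on the minimal realization.

Rescaling time gives $R(c^n\chi(\cdot/c),\tau/c,gc^{n-1/2})=cR(\chi,\tau,g)$. Hence

$$\sup_{\chi,\tau}R(\chi,\tau,g)=\kappa_ng^{2/(2n-1)}$$

for some $\kappa_n>0$. Its finiteness will follow from Steps 3 and 4.

*Step 2: convergence to the scalar model.* Suppose that, along a sequence $\sigma\to\infty$,

$$A\to N_0,\qquad \delta^{-n}\det(\delta sI-A)\to\chi(s),\qquad\delta T\to\tau\in(0,\infty),\qquad\Sigma\to\Sigma_0.$$

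Then $N_0$ is nilpotent. Suppose also that $N_0^{n-1}=g\,v'v^\top$, with $g>0$ and unit vectors $v,v'$. Put $p=v^\top\Sigma_0v\le1$.

Use (18) with $S=[v,Av/\delta,\dots,A^{n-1}v/\delta^{n-1}]$. The matrix $[v,N_0v,\dots,N_0^{n-1}v]$ is invertible, and $v^\top N_0=0$. It follows that

$$\delta^{-1}S^{-1}AS\to C_\chi,\qquad S^{-1}\to e_1v^\top,\qquad\delta^{n-1}S\to g\,v'e_n^\top.$$

The transformed data therefore converge to $(e^{C_\chi\tau},g^2\widehat O,p\,e_1e_1^\top)$. If $p=0$, the rate is $o(\delta)$. If $p>0$ and $\chi$ is stable, the rate divided by $\delta$ converges to $R(\chi,\tau,g\sqrt p)$. In all cases,

$$\limsup\ \text{rate}/\delta\le\kappa_n(pg^2)^{1/(2n-1)}. \tag{19}$$

To see this when $\chi$ has imaginary roots, truncate the series for $X$. This can only increase the rate, and it makes the rate continuous in the data. In the limit model, replace $C_\chi$ by $C_\chi-\eta I$ and $g$ by $ge^{\eta\tau}$, where $\eta>0$. This decreases each term of $X$ and increases $O$. Removing the truncation gives the bound $R(\chi(\cdot+\eta),\tau,ge^{\eta\tau}\sqrt p)$. Apply Step 1 and let $\eta\to0$.

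*Step 3: the lower bound.* Fix a stable $\chi$, a window $\tau$ and $0<w'<\bar w$. Let $W=\operatorname{diag}((w'/\delta)^{j-1})$ and $A=\delta WC_\chi W^{-1}$. This matrix is stable and converges to $w'J$, so eventually $\|A\|_F^2\le nw^2$. Apply Step 2 with $T=\tau/\delta$ and $\Sigma=e_1e_1^\top$. Optimizing over $\chi$, $\tau$ and $w'$ gives

$$\liminf\mathcal R^\star/\delta\ge\kappa_n\bar w^{\,2(n-1)/(2n-1)}. \tag{20}$$

*Step 4: compactness.* In a Schur basis, each entry of $e^{At}$ is a sum over increasing paths. A path with $k$ edges contributes the product of its weights times a divided difference of $z\mapsto e^{tz}$ at $k+1$ eigenvalues. This divided difference has modulus at most $t^ke^{-\alpha t}$, where $\alpha=-\max_j\operatorname{Re}\lambda_j>0$.

Only one path has $n-1$ edges. Denote its weight by $\Pi$ and its divided difference by $d_t$. With constants depending on $n$ and $w$,

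$$\|e^{At}\|\le C(1+t)^{n-2}+|\Pi\,d_t|\le C'(1+t)^{n-1}.$$

Put $\tau=\delta T$ and $\mu=\delta^{n-1}\max_{t\le T}\|e^{At}\|$, so that $\mu\le C'(\delta+\tau)^{n-1}$. Dropping $X$ in (2) gives

$$\text{rate}/\delta\le\frac n{2\tau}\ln(1+\tau\mu^2).$$

The right side is uniformly bounded for $\delta\le1$, so (20) implies $\kappa_n<\infty$.

For asymptotically optimal triples, the left side is bounded away from zero by (20). Hence $\mu$ is bounded away from zero, and $\tau$ stays in a compact subset of $(0,\infty)$. It follows that $|\Pi|\ge c$, and that $|d_t|\ge c\delta^{1-n}$ for some $t\le T$.

On the other hand, $|d_t|\le t^{n-1}e^{-\alpha t}\le C\alpha^{1-n}$. The recursion for divided differences also gives $|\lambda_i-\lambda_j|\,|d_t|\le2t^{n-2}$. Thus $\alpha$ and the diameter of the spectrum are $O(\delta)$. The spectrum is closed under conjugation, so all eigenvalues are $O(\delta)$.

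Consequently $\|A\|_F^2\le nw^2+o(1)$. Every subsequence has a further subsequence to which Step 2 applies, with $g=\lim|\Pi|>0$.

*Step 5: the equality case.* Choose a real orthonormal basis in which $N_0$ is strictly lower triangular. Then $g$ is the modulus of the product of its subdiagonal entries. Since $\|N_0\|_F^2\le nw^2$, the arithmetic–geometric mean inequality gives $g\le\bar w^{\,n-1}$. Equality holds only if $N_0=\bar wJ$, up to the signs of the basis vectors.

Comparing (19) with (20) proves the asymptotic formula, and forces $g=\bar w^{\,n-1}$ and $p=1$. In the chain basis $v=\pm e_1$, so $p=1$ and $\operatorname{tr}\Sigma_0\le1$ give $\Sigma_0=e_1e_1^\top$. This holds for every subsequential limit. The networks of Step 3 obey the stronger Frobenius constraint, so the last assertion follows as well. ∎
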